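\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bD}{\mathbf D}
\newcommand{\hD}{\widehat{\mathbf D}}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bV}{\mathbf V}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bnu}{\bm\nu}
\newcommand{\beps}{\bm\varepsilon}
\newcommand{\hk}{\widehat\kappa}
\newcommand{\amin}{\alpha_{\min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

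\title{\textbf{Treatment Effect Estimation with Invalid and Irrelevant Instruments: A Corrected Limit Theorem with a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The R2IVE procedure of Fan and Wu (2020) estimates a treatment effect from many candidate instruments, some invalid and some irrelevant. Their main theorem asserts that it is root-$n$ consistent and asymptotically normal. We show that this theorem is false as stated. Its assumptions do not identify the effect. Where the effect is identified, the stated variance is wrong, and the prescribed first-stage penalty leaves a bias. We then prove a corrected theorem for the same estimator. It covers linear and nonlinear reduced forms, heteroscedastic errors and $L=o(n)$ instruments. The proof cites no variable selection theorem. One elementary lemma handles both selection steps, and one expansion gives the limit law.
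\end{abstract}

\section{Introduction}

An instrumental variable (IV) identifies a treatment effect if it moves the treatment (relevance) and is otherwise unrelated to the outcome (validity). Given a long list of candidates, a researcher seldom knows which of them have these properties. The list must then be sorted using the data, and the limit theory must account for the sorting.

One line of work takes validity for granted and selects on relevance. Belloni et al.\ (2012) estimate the optimal instrument by the Lasso. Fan and Zhong (2018) fit an additive reduced form by the adaptive group Lasso of Huang et al.\ (2010).

A second line allows invalid instruments. Han (2008) and Kang et al.\ (2016) identify the effect when most instruments are valid. Guo et al.\ (2018) show that the count has to be taken among the relevant instruments. Windmeijer et al.\ (2019) show that the Lasso can fail when the invalid instruments are the stronger ones, and Lin et al.\ (2024) describe the observationally equivalent parameters of the linear model. Guo et al.\ (2022) obtain identification from nonlinearity of the reduced form.

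Fan and Wu (2020), henceforth FW, combine the two lines in their R2IVE estimator.\footnote{We refer throughout to the preprint of June 2020. Fan and Wu (2024) state an oracle property for a setting that includes control variables. We make no claim about that article.} The proof of their Theorem 3.1 imports the selection theorems of Huang et al.\ (2010) and Zou and Zhang (2009) and then bounds nine remainder terms.

That theorem cannot be proved as stated, because it is false. We give counterexamples and prove a corrected version for the same estimator. Three of the corrections are forced by the counterexamples: an identification condition, a different variance and a smaller first-stage penalty. We also add regularity and tuning conditions, which we do not claim to be the weakest possible. All additions are listed in Assumption 2.

The proof has two parts. A deterministic lemma shows that a weighted Lasso fit stays close to the least squares fit on the true support. Applied twice, it replaces both imported theorems. The first-stage noise is then a projection of rank $o(\sqrt n)$ applied to the errors, so second moments control the remainder. Beyond elementary probability we use only two textbook properties of B-splines, Bernstein's inequality and Lyapunov's theorem.

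Several ingredients are borrowed. The lemma is a variant of the oracle arguments of Zou (2006) and Wainwright (2009). The bound for the initial group Lasso follows Bickel et al.\ (2009) and van de Geer and B\"uhlmann (2009). The ridge term is absorbed as in Zou and Hastie (2005). The change in the variance is the generated regressor effect of Pagan (1984).

Section 2 describes the model and the estimator, Section 3 states the results, Section 4 gives the counterexamples and Section 5 concludes. The Appendix contains the proofs.

Bold letters denote sample vectors and matrices with centered columns, so intercepts play no role. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The projection onto the columns of $\mathbf X$ is $\cP_{\mathbf X}$, and $\cM_{\mathbf X}=I-\cP_{\mathbf X}$. For an index set $J$, $\cP_J$ and $\cM_J$ refer to $\bZ_J$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. Finally, $a_n\ll b_n$ means $a_n=o(b_n)$, and w.p.a.1 means with probability approaching one.

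\section{Model}

\subsection{Model Setting}

We observe $n$ independent copies of $(Y,D,Z)$, with $Z\in\mathbb R^L$ and
\begin{equation}\label{model}
Y=D\beta^*+Z^T\alpha^*+\varepsilon,\qquad D=D^*+\xi,\qquad D^*=\sum_{j\in R}f_j(Z_j),\qquad E(\varepsilon\mid Z)=E(\xi\mid Z)=0.
\end{equation}
The relevant instruments form the set $R$, and the invalid ones form $A=\{j:\alpha_j^*\ne0\}$. The set $R$ and the functions $f_j$ are fixed. Everything else, including $L$ and $A$, may depend on $n$. Put
\[
\nu=\varepsilon+\beta^*\xi,\qquad r=\sqrt{L/n},\qquad \amin=\min_{j\in A}|\alpha_j^*|\quad(\amin=\infty\text{ if }A=\emptyset).
\]

\subsection{Identification and Estimation}

Let $\phi=(\phi_1,\dots,\phi_m)^T$ be the B-spline basis for splines of a fixed degree $p\ge1$, with quasi-uniform knots on the common support $\mathcal I$ of the instruments. The $\phi_k$ are nonnegative and sum to one. Let $\bU_j$ be the sample matrix of $\phi(Z_j)$ and let $\bU=(\bU_1,\dots,\bU_L)$. R2IVE has three steps, in which an infinite penalty weight forces a zero coefficient.

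\medskip\noindent\textbf{Step 1.} Minimize $\|\bD-\bU\gamma\|^2+\sum_j\mu_j\|\gamma_j\|$, first with $\mu_j=\lambda_{n0}$ to get $\widetilde\gamma$, and then with $\mu_j=\lambda_n/\|\widetilde\gamma_j\|$ to get $\widehat\gamma$. Set $\hD=\bU\widehat\gamma$ and $\widehat R=\{j:\widehat\gamma_j\ne0\}$.

\medskip\noindent\textbf{Step 2.} Minimize $\|\cM_{\hD}(\bY-\bZ\alpha)\|^2+\lambda_2\|\alpha\|^2+\sum_j\mu_j|\alpha_j|$ and multiply the minimizer by $1+\lambda_2/n$. Do this first with $\mu_j=\lambda_1$ to get $\widetilde\alpha$, and then with $\mu_j=\lambda_1^*|\widetilde\alpha_j|^{-\tau}$ to get $\widehat\alpha$. Here $\tau>0$ is fixed. Set $\widehat A=\{j:\widehat\alpha_j\ne0\}$.

\medskip\noindent\textbf{Step 3.} Compute $\widehat\beta=(\hD^T\cM_{\widehat A}\hD)^{-1}\hD^T\cM_{\widehat A}\bY$.

\medskip
Identification depends on the shape of the reduced form. If $D^*$ is not linear in $Z$, its nonlinear part is an excluded instrument. If $D^*=Z^T\kappa$, then for every $t$ the triple
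\begin{equation}\label{shift}
(\beta^*+t,\ \alpha^*-t\kappa,\ \varepsilon-t\xi)
\end{equation}
generates the same data, and the $\ell_1$ penalty in Step 2 has to choose among these triples.

\section{Theoretical Properties}

The first assumption contains the conditions that we keep from FW.

\begin{assumption}\leavevmode

\noindent(C1) Each $f_j$, $j\in R$, is nonconstant and H\"older of order $s>3/2$ on the compact interval $\mathcal I$. Also $R\setminus A\ne\emptyset$ and $|\beta^*|\le C$.

\noindent(C2) Each $Z_j$ has a density between $c$ and $C$ on $\mathcal I$. The eigenvalues of $\bZ^T\bZ/n$ lie in $[c,C]$ w.p.a.1, and $E\exp(c|\xi|)\le C$.

\noindent(C3) $r\to0$, $\ \lambda_1\ll\sqrt n$, $\ \lambda_2\ll n$, $\ \lambda_2\|\alpha^*\|\ll\sqrt n$, and $\ nr^{1+\tau}\ll\lambda_1^*\ll\amin^\tau/r$.
\end{assumption}

FW assume $\log L/\log n\to\eta<1$ and write the lower bound on $\lambda_1^*$ with $n^\eta$ in place of $L$. They also require $|A|<L/2$, $\lambda_1^*\ll\sqrt n$, $\lambda_1\sqrt L/n\ll\amin$ and $\tau=\lceil2\eta/(1-\eta)\rceil+1$. Their remaining conditions are that $ED^2$, $E|\nu|^{2+\delta}$ and $E(\nu^2\mid Z)$ are bounded, that $E\varepsilon^3$ is bounded away from zero and infinity, and that $\max_i\|Z_{i.}\|^2\ll n$.

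Let $\rho_n$ be the largest uniform distance from an $f_j$ to the spline space, and put
\[
\cP=\cP_{\bU_R},\qquad \ba=(I-\cP)\bD^*,\qquad \zeta_n=\lambda_n/\sqrt n+\|\cP_{\bZ}\ba\|.
\]
Thus $\zeta_n$ measures the shrinkage and the part of the spline error that is aligned with the instruments. The second assumption contains what we add.

\begin{assumption}\leavevmode

\noindent(B1) $\Var\sum_{j\le L}g_j(Z_j)\ge c\sum_{j\in R}\Var g_j(Z_j)$ for all bounded functions $g_1,\dots,g_L$.

\noindent(B2) For some $\delta>0$, $E(|\varepsilon|^{2+\delta}+|\xi|^{2+\delta}\mid Z)\le C$. Also $E\{(\varepsilon+t\xi)^2\mid Z\}\ge c$ for all real $t$.

\noindent(B3) Either (a) some $f_j$ is not affine, or (b) every $f_j$ is affine with slope $\kappa_j$, where $\kappa_j=0$ off $R$, and for a constant $c_0>0$,
\begin{equation}\label{strong}
\sum_{j\notin A}|\kappa_j|-\Big|\sum_{j\in A}\kappa_j\sgn\alpha_j^*\Big|\ge c_0.
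\end{equation}
In case (b) we take $mL\ll n$ and $\lambda_1\gg m+\lambda_2\|\alpha^*\|$.

\noindent(B4) $\lambda_{n0}=K\sqrt{n\log n}$ for a large enough constant $K$, $\ \lambda_n\gg m\log n$, $\ n\rho_n^2=O(m)$, and $\zeta_n=O_p(1)$.
\end{assumption}

Condition (B1) holds if each relevant instrument has a conditional density, given the others, that is bounded below. Without some such condition $R$ is not even determined. For example, Assumption 1 allows $Z_1$ uniform on $[-1,1]$ and $Z_2=2|Z_1|-1$, and then $Z_1^2=(Z_2+1)^2/4$. Condition (B2) takes the moment bounds conditionally on $Z$ and excludes a degenerate limit. Inequality \eqref{strong} is the sign condition studied by Windmeijer et al.\ (2019) and Lin et al.\ (2024). Example 3 shows that it is necessary for this estimator, apart from ties.

Condition (B4) can always be met by tuning. For $m\asymp n^{1/3}$ and $\lambda_n=n^{2/5}$ we have $\|\ba\|\le C\sqrt n\rho_n\to0$ by (P1) in the Appendix, so (B4) holds with $\zeta_n\to0$. In case (b), $\rho_n=0$ and $m$ may stay bounded. FW's choices $m\asymp n^{1/(2s+1)}$ (with $p+1\ge s$) and $\lambda_n\asymp\sqrt n$ satisfy (B4) whenever $\|\cP_{\bZ}\ba\|=O_p(1)$.

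\begin{lem}\label{first}
Under Assumptions 1 and 2, w.p.a.1 we have $\widehat R=R$ and $\|\hD-\cP\bD\|\le C\lambda_n/\sqrt n$. Moreover, $\|\widehat\gamma_j\|/\|\widetilde\gamma_j\|\to1$ in probability for $j\in R$.
\end{lem}

So $\hD-\bD^*$ contains the term $\cP\bxi$, whose norm is typically of order $\sqrt m$. FW's equation (3.4), $\|\hD-\bD^*\|=o_p(1)$, omits this term, and their variance error comes from there.

\begin{lem}\label{second}
Under Assumptions 1 and 2, $\widehat A=A$ w.p.a.1.
\end{lem}

Let $W$ be the residual from the population regression of $D^*$ on $(1,Z_A)$. Let $V$ be the population projection of $W$ onto the additive splines in $(Z_j)_{j\in R}$.

\begin{thm}\label{main}
Under Assumptions 1 and 2, $\widehat\beta-\beta^*=O_p(n^{-1/2})$. If in addition $\zeta_n=o_p(1)$, then
\[
\sigma_n^{-1}\sqrt n\,(\widehat\beta-\beta^*)\to N(0,1)
\]
in distribution, where $\sigma_n^2$ is as follows.
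\begin{itemize}
\item[(i)] For heteroscedastic errors, $\sigma_n^2=E\big[\{V\varepsilon+(W-V)\nu\}^2\big]\big/(EW^2)^2$.
\item[(ii)] If the conditional covariance matrix of $(\varepsilon,\xi)$ given $Z$ is constant, this reduces to
\[
\sigma_n^2=\{\sigma_\varepsilon^2EV^2+\sigma_\nu^2E(W-V)^2\}\big/(EW^2)^2 .
\]
\end{itemize}
\end{thm}

FW claim the same limit without Assumption 2. Their variance is $E(W^2\nu^2)/(EW^2)^2$, once its quadratic forms are divided by $n$ as in their proof. It agrees with ours when $\beta^*=0$. When $A\subseteq R$, we have $E(W-V)^2\to0$, and the correction amounts to replacing $\nu$ by $\varepsilon$.

\section{Counterexamples}

In Examples 1 and 2, $Z$ is uniform on $[-1,1]^3$. The variables $e_1,e_2$ are centered standard exponentials, independent of each other and of $Z$, and $\xi=e_1$. We take $\tau=\lambda_2=1$ and $\lambda_1=\lambda_1^*=n^{1/3}$. All of FW's assumptions hold in both examples.

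\subsection{Linear reduced form}

\noindent\textbf{Example 1 (no estimator is consistent).} Let $D=Z_1+Z_2+e_1$ and $Y=Z_1+2e_1+e_2$. Model \eqref{model} holds with each of
\[
\beta^*=0,\ \ \alpha^*=(1,0,0)^T,\ \ \varepsilon=2e_1+e_2
\qquad\text{and}\qquad
\beta^*=1,\ \ \alpha^*=(0,-1,0)^T,\ \ \varepsilon=e_1+e_2 .
\]
In each case one instrument in three is invalid, one is both relevant and valid, and $E\varepsilon^3>0$. FW's theorem would make the same statistic converge to both $0$ and $1$. It is therefore false, whatever the first-stage tuning and the normalization of the variance.

\subsection{Nonlinear reduced form}

\noindent\textbf{Example 2 (the variance and the centering are wrong).} Let $D^*=\sqrt5\,(3Z_1^2-1)/2$, which has mean $0$ and variance $1$. Let $\beta^*=1$, $\alpha^*=0$ and $\varepsilon=e_1+e_2$, so that $\sigma_\varepsilon^2=2$ and $\sigma_\nu^2=5$. Use cubic splines with $m\asymp n^{1/5}$ and $\lambda_{n0}$ as in (B4). Let $\lambda_n\gg m\log n$ and $\lambda_n/\sqrt n\to\lambda\in[0,\infty)$. FW's tuning has $\lambda>0$, and they claim the limit $N(0,5)$. In fact
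\begin{equation}\label{bias}
\sqrt n\,(\widehat\beta-1)\to N(\lambda/2,\ 2).
\end{equation}

To see this, note that Assumption 2 holds with $\ba=0$. By Lemmas \ref{first} and \ref{second}, w.p.a.1 $\widehat R=\{1\}$, $\widehat A=\emptyset$ and
\[
\widehat\beta-1=\{\hD^T\beps+\hD^T(\bD-\hD)\}/\|\hD\|^2 .
\]
The vector $\hD-\bD^*$ lies in the range of $\cP$ and has norm $O_p(\sqrt m)$, and $\|\cP\beps\|=O_p(\sqrt m)$. Hence $\hD^T\beps=\bD^{*T}\beps+O_p(m)$ and $\|\hD\|^2/n\to1$ in probability. The objective of Step 1 at $t\widehat\gamma$ has zero derivative at $t=1$, which gives
\[
2\hD^T(\bD-\hD)=\lambda_n\|\widehat\gamma_1\|/\|\widetilde\gamma_1\|=\lambda_n\{1+o_p(1)\}.
\]
The central limit theorem now yields \eqref{bias}.

FW's own simulations point the same way. The first panel of their Table 2 reports the standard deviation $0.0103$ for both R2IVE and oracle two-stage least squares. Their variance formula predicts a ratio of $\sigma_\nu/\sigma_\varepsilon\approx1.66$.

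\subsection{Necessity of the sign condition}

\noindent\textbf{Example 3.} Fix a law with a linear reduced form that satisfies Assumptions 1 and 2, except possibly \eqref{strong}. Suppose that the piecewise linear function $t\mapsto\|\alpha^*-t\kappa\|_1$ has a unique minimizer $t_0$. Then \eqref{strong} holds exactly when $t_0=0$. If $t_0\ne0$, the triple \eqref{shift} with $t=t_0$ satisfies both assumptions in full. Theorem \ref{main} then gives $\widehat\beta\to\beta^*+t_0$ in probability, so R2IVE is inconsistent.

\section{Conclusion}

Under Assumptions 1 and 2, R2IVE is root-$n$ consistent, and it is asymptotically normal about $\beta^*$ when $\zeta_n\to0$. Identification comes from nonlinearity or from the sign condition \eqref{strong}. A majority of valid instruments among all candidates is neither needed nor sufficient. Like FW's theorem, ours treats the penalties as deterministic sequences and does not cover their choice by an information criterion.

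\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Belloni, A., Chen, D., Chernozhukov, V., Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica} 80, 2369--2429.

Bickel, P., Ritov, Y., Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.

DeVore, R., Lorentz, G. (1993). \emph{Constructive Approximation}. Springer.

Fan, Q., Wu, Y. (2020). Endogenous treatment effect estimation with some invalid and irrelevant instruments. arXiv:2006.14998.

Fan, Q., Wu, Y. (2024). Endogenous treatment effect estimation with a large and mixed set of instruments and control variables. \emph{Rev. Econ. Stat.} 106, 1655--1674.

Fan, Q., Zhong, W. (2018). Nonparametric additive instrumental variable estimator: a group shrinkage estimation perspective. \emph{J. Bus. Econ. Stat.} 36, 388--399.

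Guo, Z., Kang, H., Cai, T., Small, D. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B} 80, 793--815.

Guo, Z., Zheng, M., B\"uhlmann, P. (2022). Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. arXiv:2203.12808.

Han, C. (2008). Detecting invalid instruments using $L_1$-GMM. \emph{Econ. Lett.} 101, 285--287.

Huang, J., Horowitz, J., Wei, F. (2010). Variable selection in nonparametric additive models. \emph{Ann. Statist.} 38, 2282--2313.

Kang, H., Zhang, A., Cai, T., Small, D. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Amer. Statist. Assoc.} 111, 132--144.

Lin, Y., Windmeijer, F., Song, X., Fan, Q. (2024). On the instrumental variable estimation with many weak and invalid instruments. \emph{J. R. Stat. Soc. B} 86; arXiv:2207.03035.

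Pagan, A. (1984). Econometric issues in the analysis of regressions with generated regressors. \emph{Int. Econ. Rev.} 25, 221--247.

Pinelis, I., Sakhanenko, A. (1986). Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.} 30, 143--148.

van de Geer, S., B\"uhlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. \emph{Electron. J. Stat.} 3, 1360--1392.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2183--2202.

Windmeijer, F., Farbmacher, H., Davies, N., Davey Smith, G. (2019). On the use of the Lasso for instrumental variables estimation with some invalid instruments. \emph{J. Amer. Statist. Assoc.} 114, 1339--1350.

Zou, H. (2006). The adaptive Lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101, 1418--1429.

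Zou, H., Hastie, T. (2005). Regularization and variable selection via the elastic net. \emph{J. R. Stat. Soc. B} 67, 301--320.

Zou, H., Zhang, H. (2009). On the adaptive elastic-net with a diverging number of parameters. \emph{Ann. Statist.} 37, 1733--1751.
\par}

\section{Appendix}

Inequalities between random quantities are understood to hold w.p.a.1. By (B4), $\lambda_n=O(\sqrt n)$, $m\log n\ll\sqrt n$ and $\rho_n\to0$. We use four standard facts. The first two are quoted, and the other two are second moment computations.

\begin{itemize}
\item[(P1)] For all $v\in\mathbb R^m$, $\ c\|v\|^2/m\le\int_{\mathcal I}(v^T\phi)^2\le C\|v\|^2/m$. Also $\rho_n\le Cm^{-\min(s,p+1)}$ (DeVore and Lorentz, 1993).
\item[(P2)] If $X_i$ are i.i.d.\ centered vectors in a Euclidean space and $E\exp(c\|X_i\|)\le C$, then $P(\|\sum_{i\le n}X_i\|\ge t)\le2\exp\{-c't^2/(n+t)\}$, where $c'>0$ depends only on $c$ and $C$ (Pinelis and Sakhanenko, 1986).
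\item[(P3)] If a matrix $B$ is a function of the sampled instruments, then $\|B\bnu\|+\|B\bxi\|=O_p(\|B\|_F)$. This follows by conditioning on the instruments and using (B2).
\item[(P4)] If $\|X\|\le k$, $ET=0$, $ET^2\le C$ and $E(XT)=0$, then $\mathbf X^T\mathbf T=\sum_iX_iT_i-\bar X\sum_iT_i$ has norm $O_p(k\sqrt n)$.
\end{itemize}

The next lemma handles both selection steps.

\begin{lem}\label{oracle}
Let $\widehat\theta$ minimize $\|y-\sum_jX_j\theta_j\|^2+\sum_j\mu_j\|\theta_j\|$, where each block $\theta_j$ ranges over a Euclidean space and $\mu_j\in[0,\infty]$. For a set $S$ of blocks, let $Q$ be the projection onto the range of $X_S$, and put $e=(I-Q)y$. Suppose that, for some $d\ge0$,
\[
\sum_{j\in S}\mu_j\|v_j\|\le d\|X_Sv\|\ \text{ for all }v,\qquad\quad \mu_j>2\|X_j^Te\|+d\|X_j\|\ \text{ for all }j\notin S.
\]
Then $\widehat\theta$ vanishes off $S$, and $\|X\widehat\theta-Qy\|\le d$.
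\end{lem}

\begin{proof}
Put $w=\sum_{j\notin S}X_j\widehat\theta_j$ and choose $v$ with $X_Sv=Qw$. Replace $\widehat\theta$ by $(\widehat\theta_S+v,0)$. The loss increases by $\|e\|^2-\|e-(I-Q)w\|^2\le2e^Tw$. The penalty on $S$ increases by at most $d\|w\|$, and the penalty off $S$ disappears. The total change is at most
\[
\sum_{j\notin S}\big(2\|X_j^Te\|+d\|X_j\|-\mu_j\big)\|\widehat\theta_j\|,
\]
which is negative unless $\widehat\theta$ vanishes off $S$. Next choose $v$ with $X_Sv=Qy-X\widehat\theta$. Adding $v$ to $\widehat\theta_S$ lowers the loss by $\|X_Sv\|^2$ and raises the penalty by at most $d\|X_Sv\|$. Hence $\|X_Sv\|\le d$.
\end{proof}

\subsection{Proof of Lemma \ref{first}}

Let $\iota\in\mathbb R^m$ be the vector of ones. Since $\bU_j\iota=0$, the minimizers in Step 1 have blocks orthogonal to $\iota$. We consider only such vectors $v$, and write $|v|=\sum_j\|v_j\|$. For them, $\Var v_j^T\phi(Z_j)=\min_tE\{(v_j-t\iota)^T\phi(Z_j)\}^2\asymp\|v_j\|^2/m$ by (P1) and (C2). So (B1) gives
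\begin{equation}\label{pop}
\Var\sum_jv_j^T\phi(Z_j)\ge c|v_R|^2/m .
\end{equation}
Put $\ell=\sqrt{n\log n}$ and note that $\|\phi\|\le1$. Apply (P2) to $\xi$, $\phi(Z_j)\xi$, $\phi(Z_j)$ and $\phi(Z_j)\phi(Z_k)^T$, each minus its mean. A union bound gives, for all $j$ and $k$,
\[
\|\bU_j^T\bxi\|\le C\ell,\qquad \|\bU_j^T\bU_k-n\Cov\{\phi(Z_j),\phi(Z_k)\}\|\le C\ell .
\]
Thus $\|\bU v\|^2$ is within $C\ell|v|^2$ of $n$ times the variance in \eqref{pop}. As $\ell\ll n/m$,
\begin{equation}\label{re}
\|\bU_j\|^2\le Cn/m,\qquad\text{and}\qquad \|\bU v\|^2\ge c(n/m)|v|^2\ \text{ whenever }|v|\le4|v_R| .
\end{equation}

Let $\gamma^*$ vanish off $R$ and represent, up to constants, the best uniform spline approximations of the $f_j$. Since $f_j$ is nonconstant and $\rho_n\to0$, we have $\|\gamma_j^*\|\ge c\sqrt m$ on $R$. The vector $\be=\bD-\bU\gamma^*$ satisfies $\|\be-\bxi\|\le C\sqrt n\rho_n=O(\sqrt m)$. Therefore $\max_j\|\bU_j^T\be\|\le\lambda_{n0}/4$ for large $K$, and $\|\cP\be\|=O_p(\sqrt m)$ by (P3).

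Put $v=\widetilde\gamma-\gamma^*$. Comparing the group Lasso objective at $\widetilde\gamma$ and at $\gamma^*$ gives
\[
\|\bU v\|^2\le2\be^T\bU v+\lambda_{n0}(|v_R|-|v_{R^c}|)\le\lambda_{n0}(2|v_R|-|v|/2).
\]
So $|v|\le4|v_R|$, and \eqref{re} yields $|v|\le Cm\ell/n=o(1)$. The adaptive weights therefore satisfy
\[
\mu_j\le C\lambda_n/\sqrt m\quad(j\in R),\qquad\qquad \mu_j\ge c\,\ell\,\lambda_n/(m\log n)\gg\ell\quad(j\notin R).
\]

Apply Lemma \ref{oracle} with $S=R$ and $d=C\lambda_n/\sqrt n$. Its first condition follows from \eqref{re}. The second holds because $(I-\cP)\bD=\be-\cP\be$ and, uniformly in $j$,
\[
2\|\bU_j^T(\be-\cP\be)\|+d\|\bU_j\|\le\lambda_{n0}/2+O_p(\sqrt n)=O_p(\ell).
\]
Hence $\widehat R\subseteq R$ and $\|\hD-\cP\bD\|\le d$. Finally, $\|\bU(\widehat\gamma-\gamma^*)\|\le d+\|\cP\be\|$, so $|\widehat\gamma-\gamma^*|=O_p(m/\sqrt n)=o_p(1)$ by \eqref{re}. Together with $\|\gamma_j^*\|\ge c\sqrt m$, this gives the remaining claims. \qed

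\subsection{The expansion}

By Lemma \ref{first},
\[
\bh:=\hD-\bD^*=\cP\bxi-\ba+\bm\Delta,\qquad \|\bm\Delta\|\le C\lambda_n/\sqrt n,\qquad \|\ba\|^2=O(m),\qquad \|\bh\|^2=O_p(m).
\]
The error in the second-stage regression is $\bu:=\bY-\hD\beta^*-\bZ\alpha^*=\bnu-\beta^*\bh$.

For a nonrandom index set $J$, put $\bw_J=\cM_J\bD^*$, and let $W_J$ be the residual from the population regression of $D^*$ on $(1,Z_J)$. By (C2), $\Cov(Z)=E\bZ^T\bZ/(n-1)$ has eigenvalues bounded below. The slope vector of this regression thus has bounded norm, and $|W_J|\le C\sqrt L$. By (B1),
\begin{equation}\label{lower}
EW_A^2\ge c,\qquad\text{and in case (a) also}\qquad EW_{\{1,\dots,L\}}^2\ge c .
\end{equation}
For the first bound, keep only the term of some $j\in R\setminus A$ on the right of (B1). For the second, keep only the term of a nonaffine $f_j$.

\begin{lem}\label{expand}
We have $\|\bZ^T\bu\|=O_p(nr)$ and
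\begin{gather}
\hD^T\cM_J\bu=\bw_J^T\bnu-\beta^*(\cP\bw_J)^T\bxi+O_p(m+\sqrt n\,\zeta_n),\label{num}\\
\|\bw_J-\bW_J\|^2=O_p(L),\qquad \|\cM_J\hD\|^2/n=EW_J^2+o_p(1).\label{den}
\end{gather}
In particular, $\hD^T\cM_J\bu=O_p(\sqrt n)$. If $\bw_J=0$, then $\hD^T\cM_J\bu=O_p(m)$.
\end{lem}

\begin{proof}
The first bound follows from (P3), $\|\bZ\|_F\le Cnr$ and $\|\bZ^T(\ba-\bm\Delta)\|\le C\sqrt n\,\zeta_n$.

Write $\hD^T\cM_J\bu=\bw_J^T\bu+\bh^T\cM_J\bu$. The vector $\bh$ lies in the span of $\bD^*$ and the columns of $\bU_R$. This space has dimension $O(m)$ and depends only on the instruments. So (P3) gives $|\bh^T\cM_J\bnu|\le\|\bh\|\,O_p(\sqrt m)$, and $\bh^T\cM_J\bu=O_p(m)$. The term $\bw_J^T\bu$ equals the two leading terms of \eqref{num} plus $\beta^*\bw_J^T(\ba-\bm\Delta)$. Here $\bw_J^T\ba=\|\ba\|^2-\bD^{*T}\cP_J\ba$ and $\|\bw_J\|\le\|\bD^*\|\le C\sqrt n$. This proves \eqref{num} and, with (P3), the last two claims.

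Finally, $\bw_J=\cM_J\bW_J$, and $\|\cP_J\bW_J\|^2\le C\|\bZ_J^T\bW_J\|^2/n=O_p(L)$ by (P4). Since $EW_J^4\le CL$, Chebyshev's inequality gives $\|\bW_J\|^2/n=EW_J^2+O_p(r)$. With $\|\bh\|=o_p(\sqrt n)$, this proves \eqref{den}.
\end{proof}

\subsection{Proof of Lemma \ref{second}}

Minimizing $\|\cM_{\hD}(\bY-\bZ\alpha)\|^2$ plus a penalty on $\alpha$ is the same as minimizing $\|\bY-\hD b-\bZ\alpha\|^2$ plus that penalty over $(b,\alpha)$.

\emph{The initial estimator.} We first show that $\|\widetilde\alpha-\alpha^*\|=O_p(r)$. By (C3) we may ignore the factor $1+\lambda_2/n$. Let $(\beta^*+t,\alpha)$ be the minimizer. Write $\hD=\bZ\hk+\bq$ with $\bq=\cM_{\bZ}\hD$, so that $\|\hk\|\le C$. Put $x=\alpha-\alpha^*+t\hk$. The residual is $\bu-\bZ x-t\bq$, and the first-order conditions become
\begin{equation}\label{foc}
\bZ^T\bZ x=\bZ^T\bu-g,\qquad t\|\bq\|^2=\bq^T\bu+\hk^Tg,\qquad g=\lambda_2\alpha+\lambda_1z/2,
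\end{equation}
where $z$ is a subgradient of $\|\cdot\|_1$ at $\alpha$. By (C3), $\|g\|/n\le o(r)+o(1)(\|x\|+|t|)$. The first equation and Lemma \ref{expand} then give
\begin{equation}\label{xbound}
\|x\|+\|g\|/n\le O_p(r)+o(1)|t| .
\end{equation}
It remains to show that $t=O_p(r)$.

In case (a), $\|\bq\|^2\ge cn$ by \eqref{lower} and \eqref{den}, and $\bq^T\bu=O_p(\sqrt n)$. The second equation in \eqref{foc} gives $|t|\le O_p(r)+o(1)|t|$, as required.

In case (b), $\bD^*=\bZ\kappa$. Hence $\bq^T\bu=O_p(m)$ by Lemma \ref{expand}, and $\|\hk-\kappa\|_1\le Cr\|\bh\|=o_p(1)$. Fix a small constant $c_1>0$ and suppose that $\|x\|<c_1|t|$. Write $\alpha=\alpha^*-t\kappa+x'$, where $x'=x-t(\hk-\kappa)$. Since $\kappa$ is supported on $R$, convexity and \eqref{strong} give
\[
t\kappa^Tz\le\|\alpha+t\kappa\|_1-\|\alpha\|_1\le\|\alpha^*\|_1-\|\alpha^*-t\kappa\|_1+2\|x'_R\|_1\le-c_0|t|+2\|x_R'\|_1 .
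\]
For small $c_1$ it follows that $t\hk^Tz\le-c_0|t|/2$. Also $\|x\|\le|t|\|\hk\|$, so $t\hk^T\alpha\le t\hk^T\alpha^*\le C|t|\|\alpha^*\|$. Multiplying the second equation in \eqref{foc} by $t$ gives
\[
0\le t^2\|\bq\|^2\le|t|\,\{O_p(m)+C\lambda_2\|\alpha^*\|-c_0\lambda_1/4\}.
\]
The term in braces is negative w.p.a.1 by (B3), a contradiction. So $|t|\le\|x\|/c_1$ w.p.a.1, and \eqref{xbound} gives $t=O_p(r)$.

\emph{The adaptive estimator.} By (C3), $\amin^\tau\gg nr^{2+\tau}\ge r^\tau$, so $\amin\gg r$. The weights therefore satisfy $\mu_j\le C\lambda_1^*\amin^{-\tau}$ on $A$, and $\min_{j\notin A}\mu_j/(nr)\to\infty$ in probability. Absorb the ridge term by setting
\[
X=\begin{pmatrix}\hD&\bZ\\0&\sqrt{\lambda_2}\,I\end{pmatrix},\qquad y=\begin{pmatrix}\bY\\0\end{pmatrix},\qquad \theta^*=\begin{pmatrix}\beta^*\\\alpha^*\end{pmatrix},\qquad \bar u=y-X\theta^* .
\]
Give the first column the index $0$ and the weight $\mu_0=0$, and let $S=\{0\}\cup A$. Every column has norm at most $C\sqrt n$. Since $\|\cM_A\hD\|^2\ge cn$ by \eqref{lower} and \eqref{den}, (C2) gives $\|X_Sv\|\ge c\sqrt n\|v\|$ for all $v$. By Lemma \ref{expand} and (C3), $\|X^T\bar u\|=O_p(nr)$, and so $\|Q\bar u\|=O_p(\sqrt L)$.

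The first condition of Lemma \ref{oracle} now holds with $d=Cr\lambda_1^*\amin^{-\tau}=o(1)$. The second holds because $e=\bar u-Q\bar u$ and $\max_j|X_j^Te|=O_p(nr)$. Hence $\widehat A\subseteq A$, and
\[
\|\widehat\theta-\theta^*\|\le C(d+\|Q\bar u\|)/\sqrt n=O_p(r).
\]
As $r\ll\amin$, we conclude that $\widehat A=A$ w.p.a.1. \qed

\subsection{Proof of Theorem \ref{main}}

On the event $\widehat A=A$,
\[
\widehat\beta-\beta^*=\hD^T\cM_A\bu\,/\,\|\cM_A\hD\|^2 .
\]
We have $\cP\bV=\bV$, while $W-V$ is uncorrelated with $\phi(Z_j)$ for $j\in R$. By \eqref{re} and (P4),
\[
\|\cP\bW-\bV\|^2\le C(m/n)\|\bU_R^T(\bW-\bV)\|^2=O_p(m).
\]
With \eqref{den}, this gives $\|\bw_A-\bW\|+\|\cP\bw_A-\bV\|=o_p(\sqrt n)$. By (P3) we may replace $\bw_A$ by $\bW$ and $\cP\bw_A$ by $\bV$ in \eqref{num}, at a cost of $o_p(\sqrt n)$. Removing the sample centering costs $O_p(1)$. Therefore
\[
\sqrt n\,(\widehat\beta-\beta^*)=\frac{n^{-1/2}\sum_i\psi_i+O_p(\zeta_n)+o_p(1)}{EW^2+o_p(1)},\qquad \psi=W\nu-\beta^*V\xi=V\varepsilon+(W-V)\nu .
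\]

The $\psi_i$ are i.i.d.\ with mean zero. Since $\psi=W\varepsilon+\beta^*(W-V)\xi$, (B2) and \eqref{lower} give $c\le E\psi^2\le C$. This proves root-$n$ consistency. Next, $|W|\le C\sqrt L$, and $|V|\le C\sqrt m$ by \eqref{pop} and $EV^2\le EW^2\le C$. Hence
\[
n^{-\delta/2}E|\psi|^{2+\delta}\le C\{(L+m)/n\}^{\delta/2}\to0 .
\]
When $\zeta_n=o_p(1)$, Lyapunov's theorem gives the normal limit with the variance in (i). Formula (ii) follows from $E\{V(W-V)\}=0$. \qed

\end{document}
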